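\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[A short proof for AEGDM]
{A Short Proof of the Convergence Rate of the Gradient Method with Energy and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the energy-dependent convergence rate that Liu and Tian obtained for their method AEGDM on stochastic non-convex problems. The proof is one application of the Cauchy--Schwarz inequality followed by one telescoping sum. It uses only the recursion for the energy, so neither a descent inequality nor an estimate of the momentum is required. The resulting bound is smaller than the original one and has no term of order $T^{-1/2}$. It holds without smoothness of the objective and without a bound on the stochastic gradients. The same recursion gives the online regret bound in a few lines, and shows that the energy decays exponentially under persistent bounded noise.
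\end{abstract}

\maketitle

\section{Introduction}
Adaptive variants of stochastic gradient descent choose their step size from the gradients they observe. The step size is then correlated with the search direction, and much of a typical convergence proof is spent on this correlation. Momentum adds further error terms, because the direction is no longer an unbiased estimate of the gradient.

Both features are present in AEGDM, the adaptive gradient method with energy and momentum of Liu and Tian \cite{LT22}. Each coordinate carries a non-increasing energy $r_{t,i}$ that scales its step. The main theorem of that paper, \cite[Theorem 4.6]{LT22}, states that for a smooth non-convex objective $f$ on $\R^n$,
\begin{equation}\label{LT}
\frac1T\,\E\Bigg[\min_i r_{T,i}\sum_{t=0}^{T-1}\|\nabla f(\theta_t)\|^2\Bigg]
\le \frac{C_1+C_2n+C_3\sigma_g\sqrt{nT}}{\eta T},
\end{equation}
where $\eta$ is the base learning rate and $\sigma_g^2$ bounds the variance of the stochastic gradient. The original proof expands $f(\theta_{t+1})$ by smoothness, replaces the current step size by the previous one, and arrives at an inequality with seven terms on its right side. These are estimated with the help of three lemmas and a stability theorem.

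The left side of \eqref{LT}, however, contains no function values and no momentum. This suggests the following question:

\smallskip
{\bf Does \eqref{LT} follow from the energy update alone, whatever the iterates do?}
\smallskip

It does. A large true gradient forces the energy to lose a definite fraction of its value on average, and the total loss cannot exceed the initial energy. The contributions of this note are:
\begin{itemize}
\item We prove \eqref{LT}, with $C_1=C_3=0$ and a smaller $C_2$, from a single one-step inequality. The whole argument consists of the identity \eqref{w} and Appendix~\ref{pfmain}.
\item We remove the assumptions of smoothness and bounded gradients, the uniform positive lower bound on the shifted loss, and the restriction on the momentum parameter. The constant in our coordinate-wise estimate is optimal.
\item We derive the regret bound of \cite{LT22} in the same way, and give an upper bound on the energy that clarifies how \eqref{LT} should be read.
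\end{itemize}

\subsection{Further related work}
The closest earlier work is Liu and Tian's paper on AEGD \cite{LT20}, the method without momentum. The idea that the energy update bounds gradients with no smoothness assumption is theirs. For exact gradients it appears in \cite[Theorem 3.9 and Remark 3.10]{LT20}. For bounded stochastic gradients, \cite[Theorem 4.3]{LT20} states a coordinate-wise estimate for the second moments of the transformed gradient, with a constant similar in form to ours. The telescoping sum of the energy is also present in \cite[Lemma A.2]{LT22}, although in the proof of \eqref{LT} it serves only to control error terms. What we add is the inequality \eqref{key}, which charges the \emph{true} gradient directly to the loss of energy under a variance bound. None of the results just cited is used in our proofs.

Later stochastic analyses of energy-based methods keep the descent argument. This is the case for SGEM \cite{SGEM} and for the scalar auxiliary variable scheme of Zhang, Moya and Lin \cite{ZML24}. Both assume smoothness and bounded gradients, and both bounds contain a noise term of order $T^{-1/2}$. Feng and Liu \cite{FL25} study more general energy functions. We are not aware of an earlier proof of \eqref{LT} that avoids the descent inequality.

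For AdaGrad, the correlation between step size and gradient is commonly handled by a surrogate step size, following Ward, Wu and Bottou \cite{WWB20}; see also \cite{DBBU22,F22}. Conditional Cauchy--Schwarz estimates involving ratios of the form $g^2/(g^2+k)$ are familiar from those works, where they bound an error term in a descent inequality. Here one such estimate makes up the entire argument.

\subsection{Organization}
Section 2 recalls the method and the theorem to be proved. Section 3 rewrites the energy update and describes the argument. Our results are stated in Section 4 and discussed in Section 5. Their proofs are in Appendices A--D.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $x_{t,i}$ is coordinate $i$ of a vector $x_t$. For independent samples $\xi_0,\xi_1,\dots$, the symbol $\E_t$ means integration over $\xi_t$ with the earlier samples held fixed. Relations between random variables hold almost surely. Results from other papers are numbered as in their arXiv versions.

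\section{Review of AEGDM}
Let $f_0,f_1,\dots$ be differentiable losses on $\R^n$, and let $c$ be a constant with $f_t+c>0$. Put
$$
g_t=\nabla f_t(\theta_t),\qquad F_t=\sqrt{f_t(\theta_t)+c},\qquad v_t=\frac{g_t}{2F_t}.
$$
Given a point $\theta_0$, a base learning rate $\eta>0$ and a momentum parameter $\mu$, AEGDM computes, for $i\in[n]$,
\begin{subequations}\label{aegdm}
\begin{align}
m_{t+1,i}&=\mu m_{t,i}+v_{t,i},\qquad m_{0,i}=0,\label{mom}\\
r_{t+1,i}&=\frac{r_{t,i}}{1+2\eta v_{t,i}^2},\qquad r_{0,i}=F_0,\label{energy}\\
\theta_{t+1,i}&=\theta_{t,i}-2\eta r_{t+1,i}m_{t+1,i}.\label{step}
\end{align}
\end{subequations}
In the online setting the losses are arbitrary. In the stochastic setting $f_t=f(\cdot\,;\xi_t)$ for a random sample $\xi_t$, and the objective is $f(\theta)=\E_\xi[f(\theta;\xi)]$. The theorem to be proved is the following.

\begin{theorem}[Liu and Tian {\cite[Theorem 4.6]{LT22}}]\label{thmLT}
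Let $\eta>0$ and $\mu<1$. Suppose that $f$ is $L$-smooth and the samples are independent. Suppose that, under $\E_t$, the estimators $g_t$ and $f(\theta_t;\xi_t)$ have means $\nabla f(\theta_t)$ and $f(\theta_t)$ and variances at most $\sigma_g^2$ and $\sigma_f^2$. Suppose finally that $\|g_t\|\le G_\infty$ and $0<a\le F_t^2\le B$. Then \eqref{LT} holds for every $T\ge1$, with constants $C_1,C_2,C_3$ that depend only on $\mu,\eta,L,G_\infty,a,B,n$ and the initial value of the shifted loss.
\end{theorem}

The constants obtained in \cite[Appendix E]{LT22}, for $0\le\mu<1$, are
\begin{equation}\label{const}
\begin{aligned}
C_1&=\big(f(\theta_0)-\inf f\big)\sqrt B,\\
C_2&=\bigg(\frac{\eta G_\infty^2+4B}{\sqrt a}+2\mu B+\frac{\mu}{2(1-\mu)^2}\bigg)\sqrt{B(f(\theta_0)+c)}\\
&\qquad+\frac{\eta L\sqrt B\,(f(\theta_0)+c)}{(1-\mu)^2},\\
C_3&=\Big(2\sqrt{B/a}+\frac{\mu}{1-\mu}\Big)\sqrt{2\eta B(f(\theta_0)+c)}.
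\end{aligned}
\end{equation}
We shall recover the theorem with these values as well.

\section{The proposed argument}
We follow the fraction $w_{t,i}$ of the initial energy that remains at time $t$, and the fraction $\delta_{t,i}$ of the current energy that step $t$ removes. Set
$$
k_t=\frac{2F_t^2}{\eta},\qquad
w_{t,i}=\frac{r_{t,i}}{F_0},\qquad
\delta_{t,i}=\frac{g_{t,i}^2}{g_{t,i}^2+k_t}\in[0,1).
$$
Since $2\eta v_{t,i}^2=g_{t,i}^2/k_t$, the update \eqref{energy} reads
\begin{equation}\label{w}
w_{t+1,i}=(1-\delta_{t,i})\,w_{t,i},\qquad w_{0,i}=1.
\end{equation}
In particular the energy is positive and non-increasing. In the stochastic setting, $\theta_t$ and $w_{t,i}$ depend only on $\xi_0,\dots,\xi_{t-1}$, so they are constants under $\E_t$. The division by $F_0$ makes this true at $t=0$ too, where $r_{0,i}$ itself depends on $\xi_0$.

Suppose that $g_{t,i}$ has mean $\partial_if(\theta_t)$ and variance at most $\sigma^2$, and that $F_t^2\le B$. Applying the Cauchy--Schwarz inequality to the product $|g_{t,i}|=\delta_{t,i}^{1/2}\,(g_{t,i}^2+k_t)^{1/2}$ will give
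\begin{equation}\label{key}
\E_t\big[w_{t+1,i}\,(\partial_if(\theta_t))^2\big]
\le\Big(\sigma^2+\frac{2B}{\eta}\Big)\,\E_t\big[w_{t,i}-w_{t+1,i}\big].
\end{equation}
The right side telescopes, and the convergence rate follows.

\section{Theoretical results}

\subsection{Online setting}
For a comparison point $\theta^*$ in a set $\Theta\subset\R^n$, the regret is $R(T)=\sum_{t=0}^{T-1}[f_t(\theta_t)-f_t(\theta^*)]$. No expectations are involved here, and the telescoping sum is enough.

\begin{theorem}[Regret guarantee]\label{thmreg}
Let $\eta>0$, $\mu\in\R$ and $T\ge1$, and let $\Theta$ have diameter at most $D_\infty$ in the maximum norm. Suppose that $f_t$ is convex, $\theta_t\in\Theta$ and $0<F_t^2\le B$ for $0\le t<T$. Then
$$
R(T)\le D_\infty\sqrt{2nBF_0}\,\Bigg(\sum_{i=1}^n\frac1{\eta r_{T,i}}\Bigg)^{1/2}\sqrt T .
$$
\end{theorem}
See Appendix \ref{pfreg} for the proof.

\begin{remark}
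This is the bound of \cite[Theorem 4.3]{LT22} without its additive constant and without its factor $(1+\mu)/(1-\mu)$. The condition $\theta_t\in\Theta$ is implicit there: it is used in \cite[Appendix C]{LT22} and commented on in \cite[Remark 4.4(ii)]{LT22}.
\end{remark}

\subsection{Stochastic setting}
Only part of the hypotheses of Theorem \ref{thmLT} is needed.

\begin{assumption}\label{asp}
The samples are independent, and the following hold for $0\le t<T$ and $i\in[n]$.
\begin{enumerate}[label=\arabic*.]
\item {\bf Unbiased gradient:} $\E_t[g_{t,i}]=\partial_if(\theta_t)$.
\item {\bf Coordinate-wise variance:} $\E_t[(g_{t,i}-\partial_if(\theta_t))^2]\le\sigma^2$.
\item {\bf Bounded loss:} $0<F_t^2\le B$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Convergence rate]\label{thmmain}
Let $\eta>0$, $\mu\in\R$ and $T\ge1$. Under Assumption \ref{asp}, the iterates of \eqref{aegdm} satisfy
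\begin{equation}\label{coord}
\E\Bigg[\sum_{t=0}^{T-1}r_{t+1,i}\,(\partial_if(\theta_t))^2\Bigg]
\le\sqrt B\,\Big(\sigma^2+\frac{2B}\eta\Big),\qquad i\in[n],
\end{equation}
and consequently
\begin{equation}\label{rate}
\frac1T\,\E\Bigg[\min_i r_{T,i}\sum_{t=0}^{T-1}\|\nabla f(\theta_t)\|^2\Bigg]
\le\frac{n\sqrt B\,(2B+\eta\sigma^2)}{\eta T}.
\end{equation}
In particular, Theorem \ref{thmLT} holds with $C_1=C_3=0$ and $C_2=\sqrt B\,(2B+\eta G_\infty^2)$. For $0\le\mu<1$ it also holds with the constants \eqref{const}.
\end{theorem}
See Appendix \ref{pfmain} for the proof.

\begin{remark}\label{rem}
(i) The proof does not use the form of \eqref{mom} or \eqref{step}. The bounds hold whenever the energy follows \eqref{energy} and $\theta_t$ is a measurable function of $\xi_0,\dots,\xi_{t-1}$. This covers AEGD, projected iterations, and any other momentum rule that leaves \eqref{energy} unchanged.

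(ii) The constant in \eqref{coord} is optimal. For any $B,\eta>0$, $\sigma\ge0$, $\mu$ and $T$, Appendix \ref{pfsharp} gives a smooth problem on which the left side equals $1-2^{-T}$ times the right side.
\end{remark}

\subsection{Upper bound of the energy}
The rate $1/T$ in \eqref{rate} concerns gradients weighted by the energy. It should not be read as a rate for the unweighted gradients, because the weight can be very small.

\begin{theorem}[Upper bound of $r_T$]\label{thmdecay}
Let the samples be independent and fix $i\in[n]$. Suppose that $0<F_t^2\le B$, $|g_{t,i}|\le G_\infty$ and $\E_t[g_{t,i}^2]\ge s^2$ for $0\le t<T$. Then
$$
\E[r_{T,i}]\le\sqrt B\,\exp\bigg(-\frac{\eta s^2T}{2B+\eta G_\infty^2}\bigg).
$$
\end{theorem}
See Appendix \ref{pfdecay} for the proof.

\begin{remark}
The last hypothesis holds whenever the variance of $g_{t,i}$ stays above $s^2$. For exact gradients, a similar geometric decay appears in \cite[Lemma 3.2]{FL25}. There is no conflict with the lower bound in \cite[Theorem 4.7]{LT22}, which in the presence of noise reduces to zero for large $T$. That lower bound is a separate result, and we neither use nor reprove it.
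\end{remark}

\section{Discussion}
The convergence rate \eqref{LT} is a property of the energy recursion. Proving it from that recursion removes the descent inequality, the surrogate step size and all estimates of the momentum, together with the hypotheses they require.

The short proof also shows what the estimate leaves open. By Remark \ref{rem}(i), it holds even for iterates that never move. To deduce convergence to a stationary point one must therefore bound the energy from below, and this is where smoothness and the update \eqref{step} matter. In the setting of Theorem \ref{thmdecay} with $s>0$, the expected energy at time $T$ can stay bounded away from zero only if $\eta=O(1/T)$. It would be interesting to determine which schedules of learning rates and batch sizes preserve enough energy to give an unweighted rate.

\appendix

\section{Proof of Theorem \ref{thmreg}}\label{pfreg}
By \eqref{energy}, $r_{t+1,i}\,g_{t,i}^2=k_t(r_{t,i}-r_{t+1,i})$. Since $k_t\le2B/\eta$ and the energy is positive and non-increasing,
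$$
r_{T,i}\sum_{t=0}^{T-1}g_{t,i}^2\le\sum_{t=0}^{T-1}r_{t+1,i}\,g_{t,i}^2\le\frac{2BF_0}{\eta}.
$$
Convexity and the Cauchy--Schwarz inequality give
$$
R(T)\le\sum_{t=0}^{T-1}g_t^\top(\theta_t-\theta^*)
\le D_\infty\sqrt{nT}\,\Bigg(\sum_{i=1}^n\sum_{t=0}^{T-1}g_{t,i}^2\Bigg)^{1/2}.
$$
Substituting the first estimate into the second proves the theorem.\qed

\section{Proof of Theorems \ref{thmmain} and \ref{thmLT}}\label{pfmain}
Fix $i$, and write $h_t=\partial_if(\theta_t)$ and $K=\sigma^2+2B/\eta$. Assumption \ref{asp} gives $\E_t[g_{t,i}]=h_t$ and $\E_t[g_{t,i}^2+k_t]\le h_t^2+K$. By the Cauchy--Schwarz inequality,
$$
h_t^2=\big(\E_t[g_{t,i}]\big)^2
\le\E_t\bigg[\frac{g_{t,i}^2}{g_{t,i}^2+k_t}\bigg]\,\E_t\big[g_{t,i}^2+k_t\big]
\le\E_t[\delta_{t,i}]\,(h_t^2+K).
$$
Hence $\E_t[1-\delta_{t,i}]\,h_t^2\le K\,\E_t[\delta_{t,i}]$. Multiply by $w_{t,i}$. As $w_{t,i}$ and $h_t$ are constants under $\E_t$, the identity \eqref{w} turns the result into \eqref{key}. Taking expectations and summing,
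$$
\E\Bigg[\sum_{t=0}^{T-1}w_{t+1,i}\,h_t^2\Bigg]\le K\,\E[w_{0,i}-w_{T,i}]\le K .
$$
Since $r_{t+1,i}=F_0w_{t+1,i}\le\sqrt B\,w_{t+1,i}$, this proves \eqref{coord}. Summing over $i$ and using $\min_jr_{T,j}\le r_{t+1,i}$ for $t<T$ proves \eqref{rate}.

Under the hypotheses of Theorem \ref{thmLT}, the variance of $g_{t,i}$ is at most $\E_t[g_{t,i}^2]\le G_\infty^2$. So Assumption \ref{asp} holds with $\sigma=G_\infty$, and \eqref{rate} is \eqref{LT} with $C_1=C_3=0$ and $C_2=\sqrt B\,(2B+\eta G_\infty^2)$. For $0\le\mu<1$ the constants \eqref{const} are at least as large as these. Indeed, all their terms are nonnegative, and $f(\theta_0)+c=\E[F_0^2]\ge a$ shows that the $C_2$ of \eqref{const} is at least $\sqrt B\,(4B+\eta G_\infty^2)$.\qed

\section{The example for Remark \ref{rem}(ii)}\label{pfsharp}
Take $n=1$ and $K=\sigma^2+2B/\eta$. Let the samples $\xi_t$ be independent and uniform on the two positive numbers $x_\pm=\sqrt K\pm\sigma$. They have mean $\sqrt K$ and variance $\sigma^2$, and $x_+x_-=2B/\eta$.

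Run the recursion \eqref{aegdm} with the prescribed inputs $F_t=\sqrt B$ and $g_t=\xi_t$. The possible values of $\theta_0,\dots,\theta_{T-1}$ form a finite set $S$. Choose a smooth, compactly supported function $\phi$ with $\phi=0$ and $\phi'=1$ on $S$, and with $|\phi|<B/x_+$ everywhere. Define
$$
f(\theta;\xi)=B-c+\xi\,\phi(\theta).
$$
By induction on $t$, AEGDM applied to this problem receives exactly the prescribed inputs for $t<T$. Thus Assumption \ref{asp} holds and $f'(\theta_t)^2=K$. Moreover,
$$
\delta_{t,1}=\frac{\xi_t^2}{\xi_t^2+x_+x_-}=\frac{\xi_t}{x_++x_-}
$$
has mean $1/2$. By \eqref{w}, $\E[r_{t+1,1}]=2^{-t-1}\sqrt B$, so the left side of \eqref{coord} equals $(1-2^{-T})\sqrt B\,K$.\qed

\section{Proof of Theorem \ref{thmdecay}}\label{pfdecay}
Put $\gamma=s^2/(G_\infty^2+2B/\eta)$. The hypotheses give $\E_t[\delta_{t,i}]\ge\gamma$. By \eqref{w},
$$
\E[w_{t+1,i}]\le(1-\gamma)\,\E[w_{t,i}]\le e^{-\gamma}\,\E[w_{t,i}].
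$$
Iterating from $w_{0,i}=1$ and using $r_{T,i}\le\sqrt B\,w_{T,i}$ completes the proof.\qed

\end{document}
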